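# GAUGE SYMMETRIES FORCE EXPONENTIAL LISTS FOR ROBUST RECOVERY OF LORA AND ATTENTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recovering every rank-$r$ LoRA update in dimension $d$, up to gauge symmetry, is known to take on the order of $rd$ continuous candidate rules. We ask how many are needed if a rule that recovers the target must keep working when the target drifts by $\delta$ in Frobenius norm. For $r\le d/2$ and all $\delta$ below an absolute constant, we show that the optimal list size $L$ satisfies

$$\log L\;\asymp\;\log d+(\delta^2rd)^{3/4}+\delta^2d\sqrt r .$$

At $d=4096$ and $r=64$, tolerating a drift of one percent requires more than $10^{41}$ rules. The same law governs Lipschitz rules. For attention with $h$ heads, the exponent in the lower bound gains a factor $\sqrt h$, and we locate the onset of exponential growth at $\delta\approx(hrd)^{-1/2}$. The lower bounds come from a new concentration inequality for Lipschitz functions on the oriented Grassmannian that change sign with the orientation. The upper bounds come from random partitions built by volume sampling, which also show that this inequality is sharp.

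## 1 INTRODUCTION

A Low-Rank Adaptation (LoRA) update is stored as two factors, but only their product matters (Hu et al., 2022). After its singular values are normalized, the update is a point of

$$X_r=\{UV^\top: U,V\in\mathbb R^{d\times r},\ U^\top U=V^\top V=I_r\}.$$

A multi-head attention (MHA) layer has two such products per head, and its $h$ heads are unordered. Its parameter space is therefore $X_{\rm MHA}=(X_r\times X_r)^h/S_h$.

Anonymous (2027) studies lists of continuous rules that map a population distribution to one of these spaces, with the requirement that some rule recover each target. The sets on which the rules succeed form a cover by null-homotopic open sets. For even $d$ and $r$, that paper deduces that the list must have length $\Omega(rd)$ for LoRA and $\Omega(hrd)$ for MHA, and observes that covers of these orders exist.

An open cover of a compact metric space has a positive Lebesgue number. So every successful list has a *margin* $\delta>0$: for each target, a single rule succeeds on the whole $\delta$-ball around it. Our question is **how long a list must be to have a prescribed margin**.

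The margin matters once the list is used. A user who has found a rule that works would like to keep it after the adapter is trained a little further or slightly perturbed. The margin also measures conditioning, because accurate $K$-Lipschitz rules have margin of order $1/K$. Homotopy invariants see neither effect.

**How orientation controls the margin.** Where a rule succeeds, it chooses an orientation of the column space of the target continuously. The distance to the failure set, signed by this choice, is a Lipschitz function on the oriented Grassmannian. It is *odd*, meaning that reversing the orientation changes its sign. Targets served with margin $\delta$ lie in the tail of this function, so a tail bound limits how many targets one rule can serve. A general Lipschitz function fluctuates at scale $d^{-1/2}$. An odd one fluctuates at scale $(rd)^{-1/2}$, and we determine its tail.

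### 1.1 Main results and contributions

Throughout, $d\ge6$, $1\le r\le d/2$ and $n=d-r$, with no parity restrictions. The letters $c,C$ and the symbol $\asymp$ involve only absolute constants. We write

$$u=\delta\sqrt{rd},\qquad \psi=u^{3/2}+\frac{u^2}{\sqrt r}=(\delta^2rd)^{3/4}+\delta^2d\sqrt r .$$

We develop two general tools. Theorem 4.1 shows that an odd 1-Lipschitz function exceeds $\delta$ with probability at most $Ce^{-c\psi}$, whereas classical concentration gives the exponent $\delta^2d$. Theorem 4.3 constructs rules that attain the exponent $\psi$.

**LoRA.** Theorem 5.1 places the optimal list size between $ce^{c\psi}$ and $Crd\log d\cdot e^{C\psi}$. A margin of order $(rd)^{-1/2}$ is thus nearly free, while a constant margin costs $\exp(\Theta(d\sqrt r))$ rules. The usual pivot charts are far from optimal here, since they need $\exp(\Omega(rd))$ rules at constant margin. Corollary 7.1 gives the corresponding law for Lipschitz rules.

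**Multi-head attention.** Theorem 6.1 gives the lower bound $\frac16\exp(c\sqrt h\,(u+\psi))$. For $h\le d$, it also gives covers by $O(hrd\log d)$ sets with margin $c/\sqrt{hrd}$. This determines the largest margin of a polynomial-size cover up to a factor $\log d$. Beyond that threshold, we do not have a matching upper bound for MHA.

## 2 Brief Related Work and Comparisons

**Recovery and covering invariants.** The recovery model, the two parameter spaces and the reduction to categorical covers are due to Anonymous (2027). The lower bounds there are linear in the dimension of the parameter space, and no bound through Lusternik–Schnirelmann category can be larger. We know of no earlier estimate for the dependence on the margin.

**Concentration on Grassmannians.** Positive Ricci curvature gives the tail bound $2e^{-(d-2)t^2/2}$ for centered 1-Lipschitz functions (Gromov & Milman, 1983; Bakry et al., 2014). Götze & Sambale (2022) refine such bounds under hypotheses on higher derivatives. We assume a symmetry and no further regularity. Our intermediate estimate is a transport-information inequality in the sense of Guillin et al. (2009), and we pass to tails by the standard exponential-tilting argument. The new step is an uncertainty estimate for the direction in which a partial heat flow has moved.

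**Foams and correlated sampling.** Building on Raz (2011) and the correlated sampling used by Holenstein (2009), Kindler et al. (2008) found periodic tilings of $\mathbb R^m$ with surface area $O(\sqrt m)$. Alon & Klartag (2009) related this to Dirichlet eigenvalues, and Braverman & Minzer (2020) treated permutation-symmetric tiles. Our construction borrows this sampling scheme. As weights we use powers of a determinant, as in volume-rescaled sampling (Dereziński et al., 2019). Surface area describes thin neighborhoods of the cell walls. We need neighborhoods that contain all but an exponentially small part of the space, and this is where the exponent $3/2$ appears.

## 3 Learning and Topological Preliminaries

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. A *frame* is a $d\times r$ matrix with orthonormal columns. Tuples of matrices carry the norm $|y|=(\sum_i\|y_i\|_F^2)^{1/2}$.

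To treat both architectures together, let $X=X_r^m/\Gamma$, where $\Gamma$ is a group of permutations of the $m$ factors, and give $X$ the quotient metric $d_X$. LoRA is the case $m=1$. MHA is the case $m=2h$, $\Gamma=S_h$.

Fix a continuous map $G:X\to\mathcal P(\mathcal Z)$ into the probability measures on an observation space. A *rule* is a continuous map $\mathcal P(\mathcal Z)\to X$.

**Definition 3.1.** Rules $A_1,\dots,A_L$ are *$\epsilon$-accurate with margin $\delta$* if for every $w\in X$ there is an index $\ell$ such that $d_X(A_\ell(G(w')),w')<\epsilon$ whenever $d_X(w,w')\le\delta$.

An open subset of $X$ is *categorical* if its inclusion is null-homotopic.

**Definition 3.2.** For $\delta>0$, let $\mathrm{cat}_\delta(X)$ be the least number of categorical open sets such that every closed $\delta$-ball lies in one of them. It is $\infty$ if no such family exists.

There is a number $\rho_X>0$ such that any two maps into $X$ that are pointwise closer than $\rho_X$ are homotopic, and one may take $\rho_{X_r}=1$ (Anonymous, 2027, Lemma B.3 and Propositions B.4, C.2). The reduction in that paper extends directly to margins.

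**Lemma 3.3.** *Let $0<\epsilon<\rho_X$. Every $\epsilon$-accurate list with margin $\delta$ has at least $\mathrm{cat}_\delta(X)$ rules. If $G$ is injective and $\mathcal P(\mathcal Z)$ is metrizable, this many rules suffice.*

Next we isolate the orientation. For frames $U=(U_1,\dots,U_m)$, consider the nonzero polynomial

$$P_U(T)=\prod_{i=1}^m\det(U_i^\top T),\qquad T\in\mathbb R^{d\times r}.$$

If $w\in X$ is represented by $(U_iV_i^\top)_i$, then the pair $\pm P_U$ depends only on $w$, and it does so continuously. The two signs form a double cover of $X$. We call an open set *orientable* if this cover is trivial over it. Every categorical set is orientable.

Let $\widetilde{\rm Gr}=SO(d)/(SO(r)\times SO(n))$ be the oriented Grassmannian. We normalize its Riemannian metric so that rotating one basis vector out of the plane through an angle $\theta$ has length $\theta$. Let $\mu$ be the uniform probability measure on the Riemannian product $\widetilde{\rm Gr}{}^m$. A function on this product is *odd* if reversing the orientation of any one factor changes its sign. The map

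$$\iota:\widetilde{\rm Gr}{}^m\to X,\qquad U\mapsto[(U_iU_i^\top)_i]$$

is $\sqrt2$-Lipschitz.

**Lemma 3.4.** *For every orientable open set $O\subseteq X$ there is an odd 1-Lipschitz function $F$ on $\widetilde{\rm Gr}{}^m$ such that $|F(U)|\ge\delta/\sqrt2$ whenever the closed $\delta$-ball around $\iota(U)$ lies in $O$.*

All deferred proofs are in Appendix A.

## 4 Concentration and Foams on Grassmannians

The first tool bounds the tail of an odd function.

**Theorem 4.1** (Odd concentration). *Let $F$ be odd and 1-Lipschitz on $\widetilde{\rm Gr}{}^m$. For $t>0$, put $\tau=t(n-1)\sqrt{r/n}$. Then*

$$\text{(i)}\quad\mu(|F|\ge t)\le2\exp\left(-\sqrt m\,\max\left\{\tfrac23(\tau-1)_+^{3/2},\ \frac{\tau^2}{2\sqrt r}\right\}\right),$$

$$\text{(ii)}\quad\mu(|F|\ge t)\le6\exp\big(-\sqrt{2m}\,\tau\big).$$

For $r=m=1$, part (i) is the usual concentration on a sphere. Part (ii) uses only a spectral gap. Part (i) rests on the following estimate.

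**Proposition 4.2.** *Let $F$ be smooth, odd and 1-Lipschitz on $\widetilde{\rm Gr}$. Let $\varphi>0$ be a smooth probability density, and put $\Lambda=\frac1{rn}\int|\nabla\varphi|^2/\varphi\,d\mu$. Then*

$$(n-1)\sqrt{r/n}\int F\varphi\,d\mu\ \le\ \Psi(\Lambda):=\sqrt{\Lambda\min\{r,\,2+\Lambda\}} .$$

The proof lets one basis vector of the plane diffuse, which erases the orientation in time of order $1/n$. Averaged over the choice of this vector, the diffusion sees only a fraction $1/r$ of $|\nabla F|^2$. The difficulty is that the diffused plane may reveal which vector moved, and $\nabla F$ could then align with it. Symmetry limits how much is revealed, so the fraction stays below $(2+\Lambda)/r$.

The second tool constructs rules. For $w=(U_iV_i^\top)_i\in X_r^m$ and $T\in\mathbb R^{d\times r}$, put $M_i=U_i^\top T$. The singular values of $M_i$ do not depend on the factorization. Fix an integer $k\ge2$, let $\gamma$ be the standard Gaussian measure, and define a weight and a probability measure by

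$$v_T(w)=\prod_i|\det M_i|^k,\qquad \nu_w(dT)\propto v_T(w)\,\gamma(dT).$$

Given $a,b,q>0$, call $T$ *good for $w$* if

$$\|T\|\le a,\qquad\max_i\|M_i^{-1}\|\le b,\qquad\sum_i\|M_i^{-1}\|_F^2\le q^2 .$$

**Theorem 4.3** (Volume-sampled rules). *Let $m\le2d$ and $\delta ab\le10^{-7}$. Suppose that $\nu_w(T\text{ is good for }w)\ge1/4$ for every $w$, and put $p=\frac18e^{-10k\delta aq}$.*

(i) *There is a random permutation-equivariant map $A:(\mathbb R^{d\times d})^m\to X_r^m$ satisfying*

$$\max_i\|A(y)_i-A(y')_i\|\le (C/\delta)\,|y-y'|$$

*such that, for each $w\in X_r^m$, with probability at least $p$ it fixes every point of $X_r^m$ within distance $\delta$ of $w$.*

(ii) *There are $L\le Cp^{-1}mrd\log(mr/\delta)$ realizations of $A$ such that every closed $\delta/3$-ball of $X_r^m$ lies in the interior of the fixed set of one of them. Consequently, $\mathrm{cat}_{\delta/3}(X)\le L$.*

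## 5 The LoRA Parameter Space and Matching Bounds

For a single factor, the two tools give the same exponent.

**Theorem 5.1** (LoRA margin law). *For every $\delta>0$, with $\tau=\delta(n-1)\sqrt{r/(2n)}$,*

$$\mathrm{cat}_\delta(X_r)\ge\max\left\{n+1,\ \tfrac12e^{\frac23(\tau-1)_+^{3/2}},\ \tfrac12e^{\tau^2/(2\sqrt r)}\right\}.$$

*There is an absolute constant $\delta_0>0$ such that $\mathrm{cat}_\delta(X_r)\le Crd\log d\cdot e^{C\psi}$ for $\delta\le\delta_0$. In this range,*

$$\log\mathrm{cat}_\delta(X_r)\asymp\log d+(\delta^2rd)^{3/4}+\delta^2d\sqrt r .$$

In particular, lists of size polynomial in $d$ exist exactly when

$$\delta\sqrt{rd}=O\big(\min\{(\log d)^{2/3},\ r^{1/4}(\log d)^{1/2}\}\big).$$

Take $d=4096$ and $r=64$, where the bound of Anonymous (2027) is $64544$. Every target has Frobenius norm $8$. A margin of $\delta=0.08$ gives $\tau>28.7$, so more than $10^{41}$ rules are necessary. Using classical concentration in place of Theorem 4.1 would give only about $350$.

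**Corollary 5.2** (Sharpness). *For $\delta\le\delta_0$, some odd 1-Lipschitz function $F$ on $\widetilde{\rm Gr}$ satisfies $\mu(|F|\ge\delta/\sqrt2)\ge ce^{-C\psi}$.*

**Remark 5.3.** The usual way to fix the gauge uses one pivot frame $T$, on the chart where $W^\top T$ has rank $r$. Such charts cannot attain Theorem 5.1. If the chart contains the $\delta$-ball around $UU^\top$, with $\delta\le1$, then rotating the last principal vector shows that $\sigma_{\min}(U^\top T)\ge\delta/\sqrt2$. For uniform $U$, the squared sines of the principal angles have density proportional to

$$\prod_{i<j}|\lambda_i-\lambda_j|\prod_i\lambda_i^{(d-2r-1)/2}(1-\lambda_i)^{-1/2}$$

(Absil et al., 2006). Rescaling all $\lambda_i$ by $1-\delta^2/2$ bounds the probability of this event by $(1-\delta^2/2)^{rn/2}$. A cover with margin $\delta$ by subsets of pivot charts therefore needs at least $e^{u^2/8}$ sets. Our rules do better by combining many pivots in each rule.

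## 6 The MHA Parameter Space and the Margin Threshold

The polynomial $P_U$ and the weight $v_T$ are symmetric in the heads. Both tools therefore pass to the quotient, including its singular points.

**Theorem 6.1** (MHA margin bounds).

(i) *For all $h$ and $\delta$, we have $\mathrm{cat}_\delta(X_{\rm MHA})\ge\frac16\exp\big(c\sqrt h\,(u+\psi)\big)$.*

(ii) *If $h\le d$ and $\delta\le c/\sqrt{hrd}$, then $\mathrm{cat}_\delta(X_{\rm MHA})\le Chrd\log d$.*

(iii) *If $\delta\ge\pi/\sqrt{2h}$, then $\mathrm{cat}_\delta(X_{\rm MHA})=\infty$.*

For $d=768$, $r=64$, $h=12$ and $\delta=0.1$, the explicit constants of Theorem 4.1 give more than $10^{73}$ rules.

**Remark 6.2.** Parts (i) and (iii) constrain recovery for every observation map $G$. Part (ii) describes the quotient itself, and Lemma 3.3 turns it into rules only when $G$ is injective. The input-output behavior of attention is not injective on the whole quotient, because heads that share a query-key product reveal only the sum of their value-output products.

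## 7 Conclusion

Short lists for LoRA exist only with margins of order $(rd)^{-1/2}$, up to logarithms. Beyond that scale, the need to orient the column space alone determines the logarithm of the list size, up to a constant factor.

The same law describes conditioning. Suppose that a rule receives the update as a matrix, for example the cross-moment $\mathbb E[(Wx)x^\top]=W$ for isotropic inputs $x$. We measure its input in Frobenius norm, which is the root-mean-square change over such $x$. We measure its output in operator norm, which is the worst-case change over unit vectors.

**Corollary 7.1.** *Let $L(K)$ be the least number of maps $A_\ell:\mathbb R^{d\times d}\to X_r$ such that $\|A_\ell(y)-A_\ell(y')\|\le K\|y-y'\|_F$ and $\min_\ell\|A_\ell(W)-W\|\le1/2$ for every $W\in X_r$. For $K$ above an absolute constant,*

$$\log L(K)\asymp\log d+\left(\frac{rd}{K^2}\right)^{3/4}+\frac{d\sqrt r}{K^2}.$$

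The lower bound also holds when outputs are measured in Frobenius norm, but we do not claim that it is sharp there. Also open are the optimal constants in the exponent and the growth of the MHA list between $\delta=(hrd)^{-1/2}$ and $\delta=h^{-1/2}$.

## REFERENCES

P.-A. Absil, A. Edelman, and P. Koev. On the largest principal angle between random subspaces. *Linear Algebra and its Applications*, 414, 2006.

N. Alon and B. Klartag. Economical toric spines via Cheeger's inequality. *Journal of Topology and Analysis*, 1, 2009.

Anonymous. Gauge symmetries impose limits on global parameter recovery for LoRA and attention. Under review at ICLR, 2027.

D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

M. Braverman and D. Minzer. Optimal tiling of the Euclidean space using symmetric bodies, 2020. arXiv:2011.04071.

M. Dereziński, M. Warmuth, and D. Hsu. Correcting the bias in least squares regression with volume-rescaled sampling. In *AISTATS*, 2019.

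F. Götze and H. Sambale. Higher order concentration on Stiefel and Grassmann manifolds, 2022. arXiv:2208.07641.

M. Gromov and V. Milman. A topological application of the isoperimetric inequality. *American Journal of Mathematics*, 105, 1983.

A. Guillin, C. Léonard, L. Wu, and N. Yao. Transportation-information inequalities for Markov processes. *Probability Theory and Related Fields*, 144, 2009.

N. Halko, P.-G. Martinsson, and J. Tropp. Finding structure with randomness. *SIAM Review*, 53, 2011.

T. Holenstein. Parallel repetition: simplification and the no-signaling case. *Theory of Computing*, 5, 2009.

E. Hu et al. LoRA: Low-rank adaptation of large language models. In *ICLR*, 2022.

G. Kindler, R. O'Donnell, A. Rao, and A. Wigderson. Spherical cubes and rounding in high dimensions. In *FOCS*, 2008.

R. Raz. A counterexample to strong parallel repetition. *SIAM Journal on Computing*, 40, 2011.

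## A Proofs

### A.1 The reductions

*Proof of Lemma 3.3.* We follow Anonymous (2027, Theorem 3.6 and Proposition C.1). Each $A_\ell\circ G$ is null-homotopic because $\mathcal P(\mathcal Z)$ is convex. On the open set where it is $\epsilon$-accurate, it is homotopic to the inclusion. These sets are therefore categorical, which gives the lower bound.

Conversely, let $O_1,\dots,O_L$ be as in Definition 3.2. The open sets $\{w:\operatorname{dist}(w,X\setminus O_\ell)>\delta\}$ cover $X$. Shrink them to a closed cover, and let $N_\ell\subseteq O_\ell$ be the closed $\delta$-neighborhoods of its members. The map $G^{-1}:G(N_\ell)\to X$ is null-homotopic and has closed domain. The space $X$ is an absolute neighborhood retract (Anonymous, 2027, Proposition B.4), so Borsuk's homotopy extension theorem extends this map to a rule. Every closed $\delta$-ball lies in some $N_\ell$. □

*Proof of Lemma 3.4.* Choose a continuous section $w\mapsto\widehat P_w$ of the double cover over $O$. On $\iota^{-1}(O)$, the equation $P_U=\sigma(U)\widehat P_{\iota(U)}$ defines a continuous odd function $\sigma$ with values $\pm1$. Since $\widetilde{\rm Gr}{}^m$ is connected, the complement $Z$ of $\iota^{-1}(O)$ is nonempty. Put $F=\sigma\cdot\operatorname{dist}(\cdot,Z)$, with $F=0$ on $Z$.

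Orientation reversals are isometries preserving $Z$, so $F$ is odd. Any geodesic joining points of opposite sign meets $Z$, so $F$ is 1-Lipschitz. The last assertion holds because $\iota$ is $\sqrt2$-Lipschitz. □

### A.2 Odd concentration

*Proof of Proposition 4.2.* Regard $F$ and $\varphi$ as functions on $SO(d)$ that are right-invariant under $SO(r)\times SO(n)$, and integrate against Haar probability measure. Give $\mathfrak{so}(d)$ the conjugation-invariant norm for which the matrices $E_{ij}=e_ie_j^\top-e_je_i^\top$, $i<j$, are orthonormal. Define

$$D_\xi f(g)=\tfrac{d}{dt}\Big|_{t=0}f(ge^{t\xi}),\qquad I_\xi(f)=\int\frac{(D_\xi f)^2}{f},\qquad R_of(g)=f(go).$$

We write $D_{ij}$ and $I_{ij}$ when $\xi=E_{ij}$. For functions on $\widetilde{\rm Gr}$, we have $|\nabla f|^2=\sum_{i\le r<j}(D_{ij}f)^2$. The functional $I_\xi$ is convex on positive functions, and invariance of Haar measure gives

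$$I_\xi(R_of)=I_{o^{-1}\xi o}(f).\tag{1}$$

**Step 1: No direction carries more information than $\Lambda$.** The quadratic form $\xi\mapsto I_\xi(\varphi)$ depends only on the off-diagonal $r\times n$ block of $\xi$. By (1), it is invariant under $SO(r)\times SO(n)$. Since $n\ge3$, only scalar matrices commute with $SO(n)$. The matrix of the form is therefore $B\otimes I_n$, where $B$ is symmetric and commutes with $SO(r)$. Hence $B$ is scalar. The form has trace $rn\Lambda$, so

$$I_\xi(\varphi)\le\Lambda|\xi|^2\qquad\text{for all }\xi\in\mathfrak{so}(d).\tag{2}$$

**Step 2: Diffusing one column.** Let $H=SO(n+1)$ act on the coordinates $r,\dots,d$. Let $\pi_s$ be the heat kernel measure on $H$ for the operator $\sum_{r\le i<j}D_{ij}^2$, and set

$$\varphi_s=\int_HR_o\varphi\ \pi_s(do).$$

This density is right-invariant under $SO(r-1)$, which commutes with $H$. It is also right-invariant under $SO(n)$, because $\pi_s$ is conjugation-invariant. Hence $\partial_s\varphi_s=\sum_{j>r}D_{rj}^2\varphi_s$. This is the heat equation on each unit sphere $gH/SO(n)\cong S^n$, on which column $r$ moves while the first $r-1$ columns stay fixed.

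By convexity, (1) and (2),

$$I_{ij}(\varphi_s)\le\Lambda\qquad\text{for all }i<j\text{ and }s\ge0.\tag{3}$$

The sphere $S^n$ has Ricci curvature $n-1$, so its heat flow contracts Fisher information by the factor $e^{-2(n-1)s}$ (Bakry et al., 2014, §5.7). Integrating over the spheres gives

$$J(s):=\sum_{j>r}I_{rj}(\varphi_s)\le n\Lambda e^{-2(n-1)s}.\tag{4}$$

**Step 3: The diffusion sees little of $\nabla F$.** We claim that

$$\alpha(s):=\int\sum_{j>r}(D_{rj}F)^2\,\varphi_s\le\min\left\{1,\frac{2+\Lambda}{r}\right\}.\tag{5}$$

The bound $\alpha\le1$ is immediate, so assume $r\ge2$. Let $\chi>0$ be smooth on $S^{r-1}$, and let $\lambda(x)=\langle z,x\rangle$ for a unit vector $z$. Then $\Delta\lambda^2=2-2r\lambda^2$ and $|\nabla\lambda|\le1$. Integration by parts gives

$$r\int\lambda^2\chi=\int\chi+\int\lambda\,\nabla\lambda\cdot\nabla\chi\le\int\chi+\frac r2\int\lambda^2\chi+\frac1{2r}\int\frac{|\nabla\chi|^2}{\chi}.$$

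Thus, for every $z\in\mathbb R^r$,

$$\int\langle z,x\rangle^2\chi\le|z|^2\left(\frac2r\int\chi+\frac1{r^2}\int\frac{|\nabla\chi|^2}{\chi}\right).\tag{6}$$

Fix $g\in SO(d)$. For $o\in SO(r)$, the value $\varphi_s(go)$ depends only on $x=oe_r$. Call it $\chi(x)$, so that $|\nabla\chi(x)|^2=\sum_{i<r}(D_{ir}\varphi_s(go))^2$.

For $j>r$, we have $oE_{rj}o^{-1}=\sum_{i\le r}x_iE_{ij}$. The invariance of $F$ therefore gives

$$D_{rj}F(go)=\langle z_j,x\rangle,\qquad z_j=(D_{ij}F(g))_{i\le r},\qquad\sum_{j>r}|z_j|^2\le1.$$

Sum (6) over the vectors $z_j$ and average over $g$. By (3),

$$\alpha(s)\le\frac2r+\frac1{r^2}\sum_{i<r}I_{ir}(\varphi_s)\le\frac{2+\Lambda}{r}.$$

**Step 4: Integrating in time.** Negating column $r$ reverses the orientation of the plane, so $F$ has mean zero on every sphere from Step 2. Hence $\int F\varphi_s\to0$ as $s\to\infty$. Integration by parts, Cauchy–Schwarz, (4) and (5) give

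$$\int F\varphi=\int_0^\infty\!\!\int\sum_{j>r}D_{rj}F\,D_{rj}\varphi_s\ ds\le\int_0^\infty\!\sqrt{\alpha(s)J(s)}\,ds\le\frac{\sqrt{n/r}}{n-1}\,\Psi(\Lambda).\qquad\square$$

*Proof of Theorem 4.1.* Convolving on the left with smooth probability densities on $SO(d)^m$ preserves both hypotheses and approximates $F$ uniformly. So we may assume that $F$ is smooth.

**Part (i).** Put $f=(n-1)\sqrt{r/n}\,F$, so that $|\nabla f|^2\le rn$. For $\theta\ge0$, let

$$\Phi(\theta)=\log\int e^{\theta\sqrt m f},\qquad\varphi=e^{\theta\sqrt mf-\Phi(\theta)}.$$

Then $\int|\nabla\varphi|^2/\varphi\le\theta^2mrn$. Hence the gradient in some factor $i$ satisfies $\int|\nabla_i\varphi|^2/\varphi\le\theta^2rn$.

Condition on all the other factors, and apply Proposition 4.2 to the conditional density. The resulting values of $\Lambda$ have mean at most $\theta^2$. The function $\Psi$ is increasing and concave, being the minimum of $\sqrt{r\Lambda}$ and $\sqrt{\Lambda(2+\Lambda)}$. By Jensen's inequality,

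$$\Phi'(\theta)=\sqrt m\int f\varphi\le\sqrt m\,\Psi(\theta^2)\le\sqrt m\,\min\{1+\theta^2,\ \theta\sqrt r\}.$$

Integrating in $\theta$ and applying Markov's inequality gives

$$\mu(f\ge\tau)\le\exp\left(-\sqrt m\left[\theta\tau-\min\left\{\theta+\frac{\theta^3}3,\ \frac{\theta^2\sqrt r}2\right\}\right]\right).$$

Take $\theta=\sqrt{(\tau-1)_+}$ or $\theta=\tau/\sqrt r$, and apply the same bound to $-f$.

**Part (ii).** A smooth odd function $\phi$ on $\widetilde{\rm Gr}$ has mean zero on the spheres from Step 2, whose spectral gap is $n$. Therefore

$$n\int\phi^2\le\sum_{j>r}\int(D_{rj}\phi)^2=\frac1r\int|\nabla\phi|^2 .$$

Summing over the factors gives $mrn\int\phi^2\le\int|\nabla\phi|^2$ for odd $\phi$ on $\widetilde{\rm Gr}{}^m$. Take $\phi=\sinh(\theta F)$ with $\theta^2=mrn/2$. Then $2\int\phi^2\le1+\int\phi^2$, so $\int\cosh(2\theta F)\le3$. It follows that $\mu(|F|\ge t)\le6e^{-2\theta t}\le6e^{-\sqrt{2m}\tau}$. □

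### A.3 The construction

*Proof of Theorem 4.3.* A good $T$ exists, so $ab\ge1$ and $\delta\le10^{-7}$.

**Step 1: Nearby weights are comparable.** Let $w=(W_i)$ and $w'=(W_i')$ be points of $X_r^m$ with $|w-w'|\le5\delta$, and suppose that $T$ is good for $w'$. Put

$$Y_i=V_i'^\top(W_i-W_i')^\top T\,M_i'^{-1}.$$

Then $\|Y_i\|\le5\delta ab\le1/2$, and Cauchy–Schwarz gives $\sum_i\|Y_i\|_*\le5\delta aq$. We have $V_i'^\top V_iM_i=(I+Y_i)M_i'$ and $|\det(V_i'^\top V_i)|\le1$. The power series of the logarithm gives $|\det(I+Y_i)|\ge e^{-2\|Y_i\|_*}$. Therefore

$$v_T(w')\le e^{10k\delta aq}\,v_T(w).\tag{7}$$

**Step 2: Separated cells.** Draw independent pairs $(T_j,\zeta_j)$ for $j\ge1$, where $T_j\sim\gamma$ and, independently, $\zeta_j$ is uniform on $[0,\Xi]$ with $\Xi=a^{mrk}$. Say that $j$ *claims* $w$ if $T_j$ is good for $w$ and $\zeta_j\le v_{T_j}(w)$. Say that $j$ *wins* $w$ if it claims $w$ and no earlier index claims a point within distance $5\delta$ of $w$. Points won by different indices are more than $5\delta$ apart.

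Fix $w$, and put $z=\Xi^{-1}\int v_T(w)\,d\gamma$. Since $v_T(w)\le\Xi$ for good $T$, each index claims $w$ with probability at least $z/4$. By (7), it claims some point within $5\delta$ of $w$ with probability at most $e^{10k\delta aq}z$. Considering the first index of the latter kind, we see that $w$ is won with probability at least the ratio of these two numbers, which is $2p$.

**Step 3: A common base frame.** For a matrix $Y$ of full column rank, let $\operatorname{pol}(Y)=Y(Y^\top Y)^{-1/2}$. Given an index $j$, define

$$\widehat V_i(y)=\operatorname{pol}(y_i^\top T_j),\qquad\widehat U_i(y)=y_i\widehat V_i(y)$$

wherever $y_i^\top T_j$ has rank $r$. At such a point of $X_r^m$, these are frames and $\widehat U_i\widehat V_i^\top=y_i$.

Draw an independent uniform frame $Y_0$, and set $\eta=10^{-4}$. For any fixed frame $Y$,

$$\Pr[\sigma_{\min}(Y+Y_0)<\eta]\le(3/\eta)^r(3\eta)^{d-1}\le(3^{3/2}\eta^{1/3})^d\le4^{-d}.$$

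Indeed, this event forces $|Yx+Y_0x|\le3\eta$ at some point $x$ of an $\eta$-net of $S^{r-1}$. A cap of chordal radius $3\eta$ in $S^{d-1}$ has measure at most $(3\eta)^{d-1}$, and $d-1-r\ge d/3$.

Let $\Omega_j$ be the set of points $w$ won by $j$ for which all $2m$ frames $Y=\widehat U_i(w),\widehat V_i(w)$ satisfy $\sigma_{\min}(Y+Y_0)\ge\eta$. These sets are permutation-invariant. Since $2m4^{-d}\le1/2$, each $w$ lies in some $\Omega_j$ with probability at least $p$.

**Step 4: The map.** The open $\frac52\delta$-neighborhoods of the sets $\Omega_j$ in $(\mathbb R^{d\times d})^m$ are disjoint. On the $j$th one, put

$$s(y)=\min\{1,\ (\operatorname{dist}(y,\Omega_j)/\delta-1)_+\},$$

$$A(y)_i=\operatorname{pol}\big((1-s)\widehat U_i+sY_0\big)\ \operatorname{pol}\big((1-s)\widehat V_i+sY_0\big)^\top .$$

Where $y$ is at distance at least $2\delta$ from every $\Omega_j$, put $A(y)_i=Y_0Y_0^\top$. The two definitions agree where both apply. The map is equivariant, and it fixes each point of $X_r^m$ within $\delta$ of some $\Omega_j$.

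It remains to check that $A$ is well defined and Lipschitz. We use the bound

$$\|d\operatorname{pol}(Y)\|\le2\|dY\|/\sigma_{\min}(Y).\tag{8}$$

To prove it, write $Y=QR$ in polar form. Then $(I-QQ^\top)dQ=(I-QQ^\top)dY\,R^{-1}$. The matrix $N=Q^\top dQ$ solves $NR+RN=B$, where $B=Q^\top dY-dY^\top Q$, so $N=\int_0^\infty e^{-tR}Be^{-tR}dt$. Each of the two parts of $dQ$ thus has norm at most $\|dY\|/\sigma_{\min}(Y)$.

Within distance $3\delta$ of a point $w\in\Omega_j$, we have $\sigma_{\min}(y_i^\top T_j)\ge1/(2b)$ and $\|y_i\|\le2$. By (8), the differentials of $\widehat U_i$ and $\widehat V_i$ have norm at most $9ab\,|dy|$ there. These matrices therefore stay within $27\delta ab\le\eta/4$ of their values at $w$.

Unit vectors satisfy $|(1-s)x+sx'|\ge\frac12|x+x'|$. By the definition of $\Omega_j$, both arguments of $\operatorname{pol}$ in the formula for $A$ thus have smallest singular value at least $\eta/4$. By (8) again, $A$ is locally Lipschitz with constant $C(ab+1/\delta)\le 2C/\delta$. Its domain is convex, so the bound is global. This proves (i).

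**Step 5: Covering.** Tuples of $2m$ frames lie in a ball of radius $\sqrt{2mr}$ in $\mathbb R^{2mrd}$, and multiplication is 2-Lipschitz on them. So $X_r^m$ has a $\delta/3$-net $\mathcal N$ with $\log|\mathcal N|\le Cmrd\log(mr/\delta)$.

Take $L>p^{-1}\log|\mathcal N|$ independent copies of $A$. By a union bound, with positive probability the $\delta$-ball around each net point is fixed pointwise by some copy. Every closed $\delta/3$-ball then lies in the interior, relative to $X_r^m$, of one of the fixed sets.

By equivariance, $(w,t)\mapsto A(tw)$ descends to a homotopy on $X$ from a constant map to the map induced by $A$. The image in $X$ of the interior of the fixed set is therefore categorical. This proves (ii). □

### A.4 LoRA and attention

We use three facts about an $(r+k)\times r$ standard Gaussian matrix $Z$, for $k\ge2$:

$$\mathbb E\|Z\|\le\sqrt{r+k}+\sqrt r,\qquad\mathbb E\|Z^\dagger\|_F^2=\frac r{k-1},\qquad\mathbb E\|Z^\dagger\|\le\frac{e\sqrt{r+k}}k.\tag{9}$$

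See Halko et al. (2011, Propositions 10.1 and 10.2). For $r=1$, the second is an inverse chi-square moment and implies the third.

Multiplying a Wishart density by $\det^{k/2}$ adds $k$ degrees of freedom. Under $\gamma$, the polar factors of $T=QR$ are independent, and $v_T(w)=v_Q(w)(\det R)^{mk}$. So under $\nu_w$, the matrix $T^\top T$ is Wishart with $d+mk$ degrees of freedom, and

$$\mathbb E_{\nu_w}\|T\|\le2\sqrt{d+mk}.\tag{10}$$

*Proof of Theorem 5.1.* **Lower bound.** Suppose that every closed $\delta$-ball lies in one of $L$ orientable open sets. Lemma 3.4 gives odd 1-Lipschitz functions $F_1,\dots,F_L$ with $\max_\ell|F_\ell|\ge\delta/\sqrt2$ everywhere. A union bound and Theorem 4.1(i) give the two exponential terms.

On a sphere $S^n$ obtained by moving one basis vector, $(F_1,\dots,F_L)$ is an antipodal map with no zero. The Borsuk–Ulam theorem gives $L\ge n+1$. Since $\tau\ge u/3$, the three bounds together give $\log L\ge c(\log d+\psi)$.

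**Upper bound.** Let $m=1$. Under $\nu_w$, the matrix $M=U^\top T$ has density proportional to $|\det M|^ke^{-\|M\|_F^2/2}$. Its singular values are therefore distributed as those of $Z$. By (9), (10) and Markov's inequality, $T$ is good with probability at least $1/4$ for

$$a=8\sqrt{d+k},\qquad b=\frac{4e\sqrt{r+k}}k,\qquad q=2\sqrt{\frac r{k-1}}.$$

Choose $k=\lceil C_1(1+u+u^2/r)\rceil$, and note that $u^2/r=\delta^2d$. Then

$$\frac{\delta ab}{32e}\le\frac{\delta(\sqrt{rd}+\sqrt{2dk}+k)}k\le\frac1{C_1}+\sqrt{\frac2{C_1}}+\delta .$$

So $\delta ab\le10^{-7}$ if $C_1$ is a large constant and $\delta$ is below a small constant. In this range $k\le Cd$, and hence

$$k\delta aq\le Cu\sqrt k\le C'\left(u+u^{3/2}+\frac{u^2}{\sqrt r}\right)\le C''(1+\psi).$$

Theorem 4.3 therefore applies with

$$p\ge ce^{-C\psi}.\tag{11}$$

Replacing $\delta$ by $3\delta$ changes only the constants, and part (ii) gives $\mathrm{cat}_\delta(X_r)\le Crd\log(r/\delta)\,e^{C\psi}$ for $\delta\le\delta_0$. If $\delta\ge\delta_0/\sqrt{rd}$, the logarithm is $O(\log d)$. Smaller $\delta$ follow because $\mathrm{cat}_\delta$ is nondecreasing in $\delta$. □

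*Proof of Corollary 5.2.* Use Theorem 4.3(i) and (11) at radius $3\delta$. By Fubini's theorem, some realization of $A$ fixes the $3\delta$-ball around $\iota(U)$ for a set of $U$ of measure at least $ce^{-C\psi}$. The interior of its fixed set is categorical. Apply Lemma 3.4 to this set. □

*Proof of Theorem 6.1.* **Part (i).** Apply Lemma 3.4, a union bound and both parts of Theorem 4.1, with $m=2h$ and $t=\delta/\sqrt2$. Here $\tau\ge u/3$, and

$$\max\left\{\tau,\ \tfrac23(\tau-1)_+^{3/2},\ \frac{\tau^2}{2\sqrt r}\right\}\ge c(u+\psi).$$

**Part (ii).** Take $k=2$, so that $v_T(w)=P(T)^2$, where $P=P_U$ is homogeneous of degree $mr$. Differentiating twice gives $\Delta_T\log|\det M_i|=-\|M_i^{-1}\|_F^2$. Wherever $P\ne0$, we therefore have

$$P^2\sum_i\|M_i^{-1}\|_F^2=|\nabla P|^2-P\Delta P .$$

Gaussian integration by parts and Euler's identity give

$$-\int P\Delta P\,d\gamma=\int|\nabla P|^2d\gamma-mr\int P^2d\gamma .$$

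The Hermite expansion of a polynomial of degree $mr$ gives $\int|\nabla P|^2d\gamma\le mr\int P^2d\gamma$. Combining these,

$$\mathbb E_{\nu_w}\sum_i\|M_i^{-1}\|_F^2\le mr$$

for every configuration of heads. By this and (10), we may take $a=8\sqrt{d+2m}$ and $b=q=2\sqrt{mr}$. For $m=2h\le2d$, we have $ab\le C\sqrt{hrd}$. Apply Theorem 4.3(ii) at radius $10^{-7}/(ab)$, where $p\ge c$, and use monotonicity in $\delta$.

**Part (iii).** Let $U(\theta)=(e_1,\dots,e_{r-1},\cos\theta\,e_r+\sin\theta\,e_{r+1})$. For $0\le i<h$, let the query-key product of head $i$ be the projector onto the span of $U(t+i\pi/h)$. Give all heads the same fixed value-output product.

As $t$ runs over $[0,\pi/h]$, the heads are cyclically permuted. We obtain a closed loop in $X_{\rm MHA}$ of length at most $\pi\sqrt{2/h}$. Exactly one frame returns with the opposite orientation, so $P_U$ changes sign. The loop lies in a closed ball of radius $\pi/\sqrt{2h}$, and no orientable set can contain that ball. □

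*Proof of Corollary 7.1.* For the upper bound, use the maps of Theorem 4.3(ii) together with (11), at radius $\max\{C/K,\ \delta_0/\sqrt{rd}\}$.

For the lower bound, let $O_\ell=\{W\in X_r:\|A_\ell(W)-W\|<1\}$. If $W\in O_\ell$ and $x$ is a unit vector in its column space, then $|W^\top x|=1$, so $A_\ell(W)^\top x\ne0$. Orthogonal projection is therefore an isomorphism from the column space of $W$ to that of $A_\ell(W)$. The latter spaces form a trivial bundle, because $A_\ell$ is defined on all of $\mathbb R^{d\times d}$. Hence $O_\ell$ is orientable.

For $K\ge1$ we have $\frac12+\frac{K+1}{5K}<1$, so every closed ball of radius $1/(5K)$ lies in some $O_\ell$. The lower bound in Theorem 5.1 used only orientability, and it applies with $\delta=1/(5K)$. □
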